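# Near-Optimal Sample Complexity for Constrained Bilevel Reinforcement Learning with Approximate Lower-Level Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bilevel reinforcement learning with a constrained lower level. The upper objective is the expected loss of the policy produced by a finite run of a stochastic primal–dual solver. Saxena and Aggarwal reach lower-level accuracy $\delta$ and squared upper-gradient norm $\epsilon$ with $\widetilde{\mathcal O}(\delta^{-6}\epsilon^{-2})$ samples. For the same objective, assumptions and oracles, we reduce the cost to $\widetilde{\mathcal O}(\delta^{-5}\epsilon^{-3/2}+\epsilon^{-2})$. We also prove a lower bound that matches this rate up to logarithmic factors for all $\delta$ and $\epsilon$. It holds on instances with polylogarithmic problem constants, even for learners with a generative model and unrestricted reuse of data. For $\delta=\epsilon$, the complexity falls from $\widetilde{\mathcal O}(\epsilon^{-8})$ to $\widetilde\Theta(\epsilon^{-6.5})$.

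## 1 Introduction

In constrained bilevel reinforcement learning (RL), an upper-level variable specifies the reward and constraint of a constrained Markov decision process (CMDP) and is judged by the policy learned there. Safe alignment, constraint inference and reward design all have this form. The exact lower-level solution can jump as the upper-level variable moves, which rules out the usual hypergradient formulas.

Saxena and Aggarwal [1] address this by evaluating the upper loss at the output of a fixed stochastic solver. They encode every training signal by a random sign, so that a likelihood ratio differentiates the resulting objective. Their end-to-end theorem uses $\widetilde{\mathcal O}(\delta^{-6}\epsilon^{-2})$ interactions, and they note that their accounting does not give a lower bound.

We determine the optimal exponents for this problem. A different solver would define a different objective, so we keep the solver of [1] throughout. Our contributions are the following.

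- **Differences of training distributions.** We estimate the change of the upper gradient between two points from one training trace. The estimator uses first-order information only and needs no smoothness of individual upper-oracle samples.
- **Sample complexity.** We obtain all three guarantees of [1, Theorem 3] at cost $\widetilde{\mathcal O}(\delta^{-5}\epsilon^{-3/2}+\epsilon^{-2})$ (Theorem 1).
- **Matching lower bound.** Both terms are necessary (Theorem 2). The proof builds explicit CMDPs and analyzes the actual solver on them, including its critic and multiplier updates.

## 2 Related Work

### 2.1 Bilevel Reinforcement Learning

Gaur et al. [2] obtain $\widetilde{\mathcal O}(\epsilon^{-3})$ samples under a lower-level Polyak–Łojasiewicz condition. The rate $\widetilde{\mathcal O}(\epsilon^{-2})$ has since been proved for Boltzmann policies [3] and for KL-regularized neural actors [4]. These results concern unconstrained lower levels with regular solution maps. For the present problem, the best bound we know is that of [1], from which we take the formulation, the encoding, the solver and the one-point gradient estimator.

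### 2.2 Variance Reduction and Lower Bounds

Our upper bound uses three existing ideas. These are recursive gradient differences [5], their arrangement along a binary tree [6, 7], and sampling from a defensive mixture [8], which Paczolay et al. [9] applied to policy gradients. We apply them to entire training runs. We also delay updates of the direct gradient, which keeps the $\epsilon^{-2}$ term free of powers of $\delta$.

Hard instances built from hidden stages go back to Carmon et al. [10] and Arjevani et al. [11]. Chen et al. [7] use stages that each hide a vector of logarithmic length. Our $\epsilon^{-2}$ bound adapts the Bernoulli masking of [11] to bounded objectives. The main new step is the $\delta^{-5}\epsilon^{-3/2}$ bound, in which the hidden vectors lie in a transition kernel and reach the objective through policy training.

## 3 Problem Formulation

### 3.1 Reinforcement Learning and Constrained MDPs

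For $v=(x,y)$, consider the CMDP $(\mathcal S,\mathcal A,P,\rho,\gamma,r(\cdot,\cdot;x),c(\cdot,\cdot;y))$, in which only the two signals depend on $v$. Let $J_r(\pi,x)$ and $J_c(\pi,y)$ be the discounted returns, and set
$$J_r^\star(v)=\max_\pi\{J_r(\pi,x):J_c(\pi,y)\ge0\}.$$
For a policy class $\{\pi_\theta\}$, write $\psi_\theta=\nabla_\theta\log\pi_\theta$. The normalized discounted state–action occupancy of $\pi$ is $\nu^\pi$.

### 3.2 Approximate Constrained Bilevel Reinforcement Learning

Let $Z\sim P_v$ be the full trace of one run of the solver in Section 4.1, and let $\theta(Z)$ be its output. Given an upper loss $G$, the objective is
$$\Phi(v)=\mathbb E_{Z\sim P_v}[G(v,\theta(Z))].$$
Our accuracies $\delta,\epsilon\in(0,1]$ are the $\delta_\ell,\epsilon_o$ of [1].

The *cost* of an algorithm is the expected number of sampled states plus upper-oracle calls. If an oracle call uses at most $2H$ transitions, the interaction count of [1] is at most $2H$ times the cost.

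## 4 Proposed Approach

We first recall the solver and its score, then construct the difference estimator and the upper-level method. Assumptions 1–7 are those of [1].

### 4.1 Encoded Lower-Level Solver

**Assumption 1 (Signals).** Uniformly, $|r|\le R$, $\|\nabla_xr\|\le R_1$, $\|\nabla_x^2r\|\le R_2$, and $|c|\le C$, $\|\nabla_yc\|\le C_1$, $\|\nabla_y^2c\|\le C_2$.

**Assumption 2 (Uniform Slater condition).** There is $\underline c>0$ such that, for every $y$, some stationary policy has $J_c(\pi,y)\ge\underline c$.

Each sampled reward is replaced by $\tilde r=\pm2R$ with probability $\frac12\pm\frac r{4R}$. Each constraint value is replaced by $\tilde c=\pm2C$ in the same way.

A *call* at $(\theta,\lambda)$ draws independent horizons $T_0,T_Q,T_V$, each equal to $t\ge0$ with probability $(1-\gamma)\gamma^t$. It follows $\pi_\theta$ from $\rho$ until time $T_0$, ends at $(\hat s,\hat a)$, and records the sum $\hat J_c$ of the $T_0+1$ values $\tilde c$. It then makes two independent rollouts from $\hat s$. The first starts with $\hat a$ and runs to time $T_Q$. The second starts with a fresh action and runs to time $T_V$. Let $\hat A$ be the sum of $\tilde r+\lambda\tilde c$ on the first minus that on the second, and let $\psi=\psi_\theta(\hat s,\hat a)$.

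The solver starts from $\theta_0$ and $\lambda_0=0$. Iteration $k$ sets $\omega=0$ and uses $N$ calls at $(\theta_k,\lambda_k)$ for the updates
$$\omega\leftarrow(\mathrm{Id}-\beta\psi\psi^\top)\omega+\beta\hat A\psi/(1-\gamma).\tag{1}$$
With the result $\hat\omega_k$, and $\hat J_c$ from one further call, it sets
$$\theta_{k+1}=\theta_k+\eta\hat\omega_k,\qquad\lambda_{k+1}=\Pi_{[0,\lambda_{\max}]}(\lambda_k-\zeta\hat J_c).$$
The output is $\theta_{k^*}$ for an independent uniform $k^*\in\{0,\dots,K-1\}$.

We use the following tuning, which satisfies the conditions of [1]. The constants $G_\pi,\mu_F$ appear in Section 5.1, and $\eta_0,\zeta_0>0$ are fixed.
$$K=\lceil\delta^{-2}\rceil,\quad\eta=\frac{\eta_0}{\sqrt K},\quad\zeta=\frac{\zeta_0}{\sqrt K},\quad\lambda_{\max}=\frac{4R}{(1-\gamma)\underline c},\quad\beta=\min\Big\{\frac1{G_\pi^2},\frac{\mu_F}{\mu_F^2+8G_\pi^4}\Big\},$$
$$N=\Big\lceil\frac{\log(R_\omega\sqrt K)}{\beta\mu_F}\Big\rceil,\qquad R_\omega=\max\Big\{e^2,\frac{2G_\pi(R+\lambda_{\max}C)}{\mu_F(1-\gamma)^2}\Big\}.$$

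### 4.2 Training-Distribution Score

**Assumption 3 (Upper objective).** The range of $G$ lies in an interval of length $\Delta_G$. We have $\|\nabla_vG\|\le L_{G,0}$ and $\|\nabla_\theta G\|\le M_G$, and $\nabla_vG$ is $L_G$-Lipschitz in $v$. Fresh oracle calls $\hat\nabla_vG$ and $\hat\nabla_\theta G$ are unbiased, with variances at most $\sigma_v^2$ and $\sigma_\theta^2$.

Let $\mathcal L_v(Z)$ be the product of the probabilities, under $v$, of the encoding signs in $Z$. No other factor of the law of $Z$ depends on $v$, so $dP_{v'}/dP_v=\mathcal L_{v'}/\mathcal L_v$.

Put $S(Z;v)=\nabla_v\log\mathcal L_v(Z)$. For an *anchor* $\bar v$, and with $\theta=\theta(Z)$, define
$$\mathsf g(v,\bar v)=\mathbb E_v\big[\nabla_vG(\bar v,\theta)+(G(v,\theta)-G(v,\theta_0))S(Z;v)\big].$$
Theorem 1 of [1] states that $\nabla\Phi(v)=\mathsf g(v,v)$ under Assumptions 1 and 3. Hence
$$\|\mathsf g(v,\bar v)-\nabla\Phi(v)\|\le L_G\|v-\bar v\|.\tag{2}$$

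Let $\hat D$ be the average of $\max\{1,\lceil\|\theta-\theta_0\|^2\rceil\}$ independent copies of
$$\langle\hat\nabla_\theta G(v,\theta_0+U(\theta-\theta_0)),\theta-\theta_0\rangle,\qquad U\sim\mathrm{Unif}[0,1].$$
The one-point estimator of [1] is $\hat g(v)=\hat\nabla_vG(v,\theta)+\hat DS(Z;v)$.

Our bounds use the quantities
$$Q=9K\Big[\frac{N+1}{1-\gamma}+(\eta_0\beta\mu_FNR_\omega)^2\Big],\qquad\kappa^2=\max\Big\{\frac{R_2}R+\frac{R_1^2}{R^2},\frac{C_2}C+\frac{C_1^2}{C^2}\Big\},$$
$$\mathcal I=\max\{1,\kappa^2Q\},\qquad V^2=\max\{1,\,L_G^2,\,L_{G,0}^2+\sigma_v^2,\,\Delta_G^2+M_G^2+\sigma_\theta^2\},\qquad L_\Phi=11V\mathcal I.$$
Both $Q$ and $\mathcal I$ are $\widetilde{\mathcal O}(\delta^{-2})$.

### 4.3 Stochastic Gradient Differences

Given $v,v'$, run the solver at one of the two points, chosen by a fair coin. On the resulting trace compute
$$p=\frac{2\mathcal L_v}{\mathcal L_v+\mathcal L_{v'}},\qquad p'=2-p,\qquad S=S(Z;v),\qquad S'=S(Z;v').$$
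This requires only the signals and their gradients at the stored state–action pairs.

The anchors $\bar v,\bar v'$ will be of two kinds.

- *Common anchor:* $\bar v=\bar v'$. Set $\hat Y=0$.
- *Moving anchor:* $\bar v=v$ and $\bar v'=v'$. Let $\hat Y$ be the average of $n$ differences $\hat\nabla_vG(v,\theta)-\hat\nabla_vG(v',\theta)$.

Let $\hat E=\langle\hat\nabla_vG(v'+U(v-v'),\theta),v-v'\rangle$. With all oracle calls fresh, define
$$\hat\Delta=(p-p')\hat\nabla_vG(\bar v',\theta)+p\hat Y+\hat D\,(pS-p'S')+\hat E\,p'S'.\tag{3}$$

**Lemma 1 (Difference estimator).** The objective $\Phi$ is $L_\Phi$-smooth, and $\hat g(v)$ is unbiased with $\|\hat g(v)\|_{L^2}\le2V\sqrt{\mathcal I}$. Moreover,
$$\mathbb E\hat\Delta=\mathsf g(v,\bar v)-\mathsf g(v',\bar v'),\qquad\|\hat\Delta\|_{L^2}\le L_\Phi\|v-v'\|+2\sigma_v/\sqrt n.$$
The last term is absent for a common anchor.

The last term does not shrink with $\|v-v'\|$. The algorithm therefore moves the anchor only once every $m$ steps.

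**Algorithm 1 (Anchored variance reduction over training runs).** Set
$$J=\lceil\log_2(V\sqrt{\mathcal I/\epsilon})\rceil,\quad m=\min\{2^J,2^{\lfloor\log_2\mathcal I\rfloor}\},\quad\varsigma^2=\frac\epsilon{4(J+1)},\quad\alpha=\frac1{2L_\Phi},\quad T_o=\Big\lceil\frac{8VL_\Phi}\epsilon\Big\rceil.$$
For $t=0,\dots,T_o-1$, let $\bar v_t=v_{m\lfloor t/m\rfloor}$ and do the following.

1. If $2^J$ divides $t$, let $g_t$ be the average of $\lceil4V^2\mathcal I/\varsigma^2\rceil$ independent copies of $\hat g(v_t)$.
2. Otherwise, let $2^j$ be the largest power of two dividing $t$, and set $t'=t-2^j$,
$$b_t=\max\{1,\lceil4L_\Phi^2\|v_t-v_{t'}\|^2/\varsigma^2\rceil\},\qquad n_t=\max\{1,\lceil16\sigma_v^2/(b_t\varsigma^2)\rceil\}.$$
Let $g_t$ be $g_{t'}$ plus the average of $b_t$ independent copies of (3) for $(v_t,\bar v_t)$ and $(v_{t'},\bar v_{t'})$, with $n=n_t$. The anchor is common if $2^j<m$ and moving otherwise.
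3. Set $v_{t+1}=v_t-\alpha g_t$.

Return a uniformly chosen $\hat v=(\hat x,\hat y)$ among $v_0,\dots,v_{T_o-1}$, together with the output $\hat\theta$ of a fresh run at $\hat v$.

## 5 Convergence Analysis

We state the remaining assumptions, then the upper and lower bounds. Section 5.5 outlines the arguments, and the appendices give the full proofs.

### 5.1 Remaining Assumptions

**Assumption 4 (CMDP regularity).** The state space is a closed Euclidean set, and $\mathcal A$ is finite. Both $\rho$ and $P$ have densities, $P$ is weakly continuous, and the signals are continuous in the state.

**Assumption 5 (Policies).** All policies have full support, and $\pi_{\theta_0}\ge p_0>0$. The score $\psi_\theta$ is bounded by $G_\pi$ and is $L_\pi$-Lipschitz in $\theta$.

**Assumption 6 (Fisher non-degeneracy).** For all $\theta$, $F_\rho(\theta)=\mathbb E_{\nu^{\pi_\theta}}[\psi_\theta\psi_\theta^\top]\succeq\mu_F\mathrm{Id}$.

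**Assumption 7 (Compatible approximation).** Let $\pi^\star$ be optimal, let $A_\lambda$ be the advantage of $\pi_\theta$ for $r+\lambda c$, and let $\omega^\star=F_\rho(\theta)^{-1}\nabla_\theta(J_r+\lambda J_c)$. For all $v,\theta$ and $\lambda\in[0,\lambda_{\max}]$,
$$\mathbb E_{\nu^{\pi^\star}}\big[(\psi_\theta^\top\omega^\star-A_\lambda/(1-\gamma))^2\big]\le\epsilon_{\rm bias}.$$

The *problem constants* are the upper bounds and Lipschitz constants in Assumptions 1–7, together with $1/R$, $1/C$, $1/\underline c$, $1/\mu_F$, $1/(1-\gamma)$ and $\log(1/p_0)$.

### 5.2 Lower-Level Convergence and Upper-Level Stationarity

Put $\epsilon_\ell=\max\{\sqrt{\epsilon_{\rm bias}},\delta\}$. Under these assumptions, Theorem 2 of [1] gives constants $D_r,D_c$, independent of $v$ and $\delta$, with
$$\mathbb E_v[J_r^\star(v)-J_r(\pi_{\theta(Z)},x)]\le D_r\epsilon_\ell,\qquad\mathbb E_v[-J_c(\pi_{\theta(Z)},y)]\le D_c\epsilon_\ell.\tag{4}$$

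**Lemma 2 (Upper-level stationarity).** Algorithm 1 satisfies $\mathbb E\|\nabla\Phi(\hat v)\|^2\le\epsilon$ and $\sum_{t<T_o}\mathbb E\|g_t\|^2\le4T_o\epsilon$.

### 5.3 End-to-End Constrained Bilevel Guarantee

**Theorem 1 (End-to-end guarantee).** Under Assumptions 1–7, the output of Algorithm 1 satisfies
$$\mathbb E\|\nabla\Phi(\hat v)\|^2\le\epsilon,\qquad\mathbb E[J_r^\star(\hat v)-J_r(\pi_{\hat\theta},\hat x)]\le D_r\epsilon_\ell,\qquad\mathbb E[-J_c(\pi_{\hat\theta},\hat y)]\le D_c\epsilon_\ell.$$
Its cost and its expected number of signal evaluations are
$$O\Big((J+1)\big(V^3Q\,\mathcal I^{3/2}\epsilon^{-3/2}+V^2\sigma_v^2\epsilon^{-2}\big)\Big)=\widetilde{\mathcal O}\big(\delta^{-5}\epsilon^{-3/2}+\epsilon^{-2}\big).$$

This bound is polynomial in the problem constants. It involves neither the dimension of $v$ nor the number of actions.

### 5.4 Matching Lower Bound

Fix any $p_*\ge3$. A *learner* knows the solver, the policy class, $\rho$ and the problem constants. At unit cost it may sample $P(\cdot\mid s,a)$ at any pair or call an upper oracle. It may also evaluate $r$, $c$ and their first two derivatives exactly at any arguments. The first $(2K/\epsilon)^{p_*}$ evaluations are free, and later ones have unit cost. Computation and reuse of data are unrestricted.

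**Theorem 2 (Lower bound).** There is $c_1=c_1(\eta_0,p_*)$ with the following property. Let $\delta,\epsilon\in(0,1]$ and $\Xi=\log^{c_1}(4K/\epsilon)$. Suppose a learner achieves $\mathbb E\|\nabla\Phi(\hat v)\|^2\le\epsilon$ on every instance that satisfies Assumptions 1–7 with problem constants at most $\Xi$. Then on some such instance its cost is at least
$$\Xi^{-1}\big(\delta^{-5}\epsilon^{-3/2}+\epsilon^{-2}\big).$$

The minimax cost over this class is therefore $\widetilde\Theta(\delta^{-5}\epsilon^{-3/2}+\epsilon^{-2})$. The first term is needed even when $G$ is fully known.

**Remark (Scope).** Theorem 2 concerns the objective generated by the solver of [1]. Its instances have polynomially many actions and upper-level coordinates, and their constants grow polylogarithmically. It thus excludes better exponents in any bound that, like Theorem 1, is dimension-free and polynomial in the constants. On these instances $\epsilon_{\rm bias}$ vanishes at a logarithmic rate. We claim no lower bound under the extra restriction $\epsilon_{\rm bias}\le\delta^2$. In that regime, by the observation of [12], every policy in the class already meets the reward guarantee.

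### 5.5 Proof Sketch of the Sample Complexity

**Step 1: Counting lower-level runs.** Smoothness leads to $\widetilde{\mathcal O}(K/\epsilon)$ upper steps. A fresh gradient estimate takes $\widetilde{\mathcal O}(K/\epsilon)$ runs, and differences reduce the average per step to $\widetilde{\mathcal O}(\sqrt{K/\epsilon})$. Each run costs $\widetilde{\mathcal O}(K)$, giving $K^{5/2}\epsilon^{-3/2}$. Moving anchors occur $O(1/\epsilon)$ times and cost $\widetilde{\mathcal O}(1/\epsilon)$ extra oracle calls each.

**Step 2: Hiding information in the kernel.** We divide the actions into $T\approx\sqrt{K/\epsilon}$ groups. Each group hides a vector in a transition bias of size about $1/(T\sqrt K)$. Small reward changes steer the solver to any chosen group. Training then amplifies that group's bias to an effect of size about $1/T$ on $\Phi$.

**Step 3: Forcing all vectors to be learned.** The reward steers the solver to the first group whose vector is not yet encoded in $v$, and this creates a gradient larger than $2\sqrt\epsilon$. A periodic construction prevents stationary points from appearing far away. A successful learner must therefore learn all $T$ vectors, at $KT^2$ transitions each.

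## 6 Conclusion

We lowered the sample complexity of constrained bilevel RL with approximate responses to $\widetilde{\mathcal O}(\delta^{-5}\epsilon^{-3/2}+\epsilon^{-2})$, with the objective and assumptions of [1] unchanged. We also proved a matching lower bound. Better exponents would require more structure, such as a small action space, or a different response.

## References

[1] N. Saxena, V. Aggarwal. Constrained bilevel reinforcement learning via approximate lower-level responses. arXiv:2602.00282, 2026.

[2] M. Gaur et al. On the sample complexity bounds in bilevel reinforcement learning. 2025.

[3] N. Saxena, M. Gaur, V. Aggarwal. Hypergradient-based bilevel reinforcement learning with improved sample complexity. arXiv:2607.28849, 2026.

[4] M. Gaur, N. Saxena, V. Aggarwal. Improved sample complexity analysis for first order bilevel reinforcement learning. arXiv:2611.01500, 2026.

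[5] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path integrated differential estimator. arXiv:1807.01695, 2018.

[6] R. Arora et al. Faster rates of convergence to stationary points in differentially private optimization. arXiv:2206.00846, 2022.

[7] Q. Chen et al. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.

[8] T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 1995.

[9] G. Paczolay et al. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. *Machine Learning*, 2024.

[10] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[11] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

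[12] Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization. arXiv:2612.38297, 2026.

[13] D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 1988.

## Appendix A: Proof of Theorem 1

### A.1 Supporting Lemma

Let $M$ be the number of encodings in a run. It is determined by the horizons, whose law does not depend on $v$. It also bounds the number of sampled states.

**Lemma 3 (Trace moments).** We have $\|M\|_{L^2}\le Q$, $\mathbb E_v\|\theta(Z)-\theta_0\|^2\le Q$ and $\mathbb E_v\|S(Z;v)\|^2\le\mathcal I$. Under the mixture of Section 4.3, with $h=\|v-v'\|$,
$$\|p-p'\|_{L^2}\le2h\sqrt{\mathcal I},\qquad\|pS-p'S'\|_{L^2}\le6h\mathcal I.$$
For any function $Y$ of the trace with $|Y|\le1$, the gradient of $v\mapsto\mathbb E_vY$ is bounded by $\sqrt{\mathcal I}$ and is $6\mathcal I$-Lipschitz.

*Proof.* A run has $3K(N+1)$ horizons $T_i$. Each yields at most $2(T_i+1)$ encodings, and $\|T_i+1\|_{L^2}\le\sqrt2/(1-\gamma)$. This bounds $M$.

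Since $\beta\le G_\pi^{-2}$, the matrix in (1) has norm at most one. Therefore
$$\|\hat\omega_k\|\le\frac{2\beta G_\pi(R+\lambda_{\max}C)}{1-\gamma}\sum_{n=1}^N(T_{Q,n}+T_{V,n}+2).\tag{5}$$
It follows that $\|\hat\omega_k\|_{L^2}\le3\beta\mu_FNR_\omega$. Summing over at most $K$ steps of size $\eta$ bounds the displacement.

An encoding with sign $b$, signal $a(v)$ and bound $A$ has log-probability $\log(2A+ba(v))$ plus a constant. Its gradient has conditional mean zero, has norm at most $\kappa$, and is $\kappa^2$-Lipschitz. Given the horizons, the partial scores $S_j$ thus form a martingale with $\mathbb E\|S_j\|^2\le j\kappa^2$ and
$$\mathbb E\|S_{j+1}\|^4\le\mathbb E\|S_j\|^4+6\kappa^2\mathbb E\|S_j\|^2+\kappa^4.$$
Hence $\mathbb E_v\|S\|^2\le\mathcal I$ and $\mathbb E_v\|S\|^4\le3\kappa^4\mathbb EM^2\le3\mathcal I^2$.

Let $S_\circ\in\{S,S'\}$ be the score at the point selected by the coin. It obeys the same moment bounds. For $l=\log(\mathcal L_v/\mathcal L_{v'})$, Taylor's theorem gives $|l|\le h\|S_\circ\|+\kappa^2Mh^2/2$. Consequently
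$$|p-p'|=2|\tanh(l/2)|\le h\|S_\circ\|+\min\{2,\kappa^2Mh^2/2\}\le h\big(\|S_\circ\|+\kappa\sqrt M\big),$$
which proves the first mixture bound.

Next,
$$pS-p'S'=(p-p')S+p'(S-S')=(p-p')S'+p(S-S'),\qquad\|S-S'\|\le\kappa^2Mh.$$
The form that contains $S_\circ$ gives $\|pS-p'S'\|\le h(\frac32\|S_\circ\|^2+\frac52\kappa^2M)$. The $L^2$ norm of the right side is below $6h\mathcal I$.

Finally, $\nabla\mathbb E_vY=\mathbb E_v[YS]$. Indeed, given the horizons we may differentiate the finite likelihood ratio, and the resulting derivative is dominated by $\kappa M$. The gradients at $v$ and $v'$ differ by $\mathbb E[Y(pS-p'S')]$. ∎

### A.2 Proof of Lemma 1

By the fundamental theorem of calculus, the conditional means of $\hat D$ and $\hat E$ given $Z$ are $G(v,\theta)-G(v,\theta_0)$ and $G(v,\theta)-G(v',\theta)$. The batch size of $\hat D$ makes its conditional variance at most $M_G^2+\sigma_\theta^2$. Their conditional second moments are therefore at most $V^2$ and $V^2h^2$. This proves the claims about $\hat g$.

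The weights $p$ and $p'$ turn the mixture into $P_v$ and $P_{v'}$. The first two terms of (3) thus have mean
$$\mathbb E_v\nabla_vG(\bar v,\theta)-\mathbb E_{v'}\nabla_vG(\bar v',\theta).$$
The last two have mean
$$\mathbb E_v[(G(v,\theta)-G(v,\theta_0))S]-\mathbb E_{v'}[(G(v',\theta)-G(v,\theta_0))S'].$$
Since $\mathbb E_{v'}S'=0$, the second baseline can be replaced by $G(v',\theta_0)$. This proves unbiasedness.

Use Lemma 3 together with $p^2\le2p$ and $p'^2\le2p'$. The four terms of (3) have $L^2$ norms at most
$$2hV\sqrt{\mathcal I},\qquad\sqrt2\,Vh+2\sigma_v/\sqrt n,\qquad6hV\mathcal I,\qquad hV\sqrt{2\mathcal I}.$$
The second term vanishes for a common anchor. Adding the four bounds proves the estimate. Taking a moving anchor and letting $n\to\infty$ shows that $\nabla\Phi$ is $L_\Phi$-Lipschitz. ∎

### A.3 Proof of Lemma 2

Let $e_t=g_t-\mathsf g(v_t,\bar v_t)$. The deterministic chain $t,t',(t')',\dots$ reaches a multiple of $2^J$ within $J$ moves. So $e_t$ is a sum of at most $J+1$ batch errors. By Lemma 1 and the batch sizes, each has conditional mean zero and conditional variance at most $\varsigma^2$. Hence $\mathbb E\|e_t\|^2\le\epsilon/4$.

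By (2) and Cauchy–Schwarz within each block of $m$ steps,
$$\sum_t\|g_t-\nabla\Phi(v_t)\|^2\le2\sum_t\|e_t\|^2+2V^2m^2\alpha^2\sum_t\|g_t\|^2.$$
Here $2V^2m^2\alpha^2\le1/4$, because $m\le\mathcal I$. Smoothness gives
$$\Phi(v_{t+1})\le\Phi(v_t)-\tfrac\alpha2\|\nabla\Phi(v_t)\|^2-\tfrac\alpha4\|g_t\|^2+\tfrac\alpha2\|g_t-\nabla\Phi(v_t)\|^2.$$
Summing and taking expectations,
$$\sum_t\mathbb E\|\nabla\Phi(v_t)\|^2+\tfrac14\sum_t\mathbb E\|g_t\|^2\le4L_\Phi\Delta_G+\tfrac12T_o\epsilon\le T_o\epsilon.\qquad∎$$

### A.4 End-to-End Guarantee and Sample Complexity

Lemma 2 gives stationarity. Applying (4) conditionally on $\hat v$ gives the other two guarantees.

Since $T_o\ge2^J$ and $V^2\mathcal I/\epsilon\le4^J$, Step 1 of the algorithm uses $O((J+1)2^JT_o)$ runs in total. In Step 2, the intervals $[t',t)$ with a given $j$ are disjoint and have length $2^j$. Lemma 2 therefore gives
$$\mathbb E\sum_tb_t\le T_o+\frac{4L_\Phi^2\alpha^2}{\varsigma^2}\sum_{j<J}2^j\sum_t\mathbb E\|g_t\|^2\le T_o+16(J+1)2^JT_o.$$
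The expected number of runs is thus $O((J+1)V^3\mathcal I^{3/2}\epsilon^{-3/2})$. By Lemma 3, each run has conditional expected cost $O(Q)$. This includes its signal evaluations and all oracle calls outside $\hat Y$.

A moving anchor occurs only if $m<2^J$, in which case $m>\mathcal I/2$. There are then at most $T_o/m=O(V^2/\epsilon)$ such steps. Each spends $2b_tn_t\le2b_t+32\sigma_v^2/\varsigma^2$ calls on $\hat Y$. Adding these contributions proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

Set $d=2\lceil c_0\log(4K/\epsilon)\rceil$ for a large constant $c_0\ge10p_*$. We write $\mathrm{poly}(d)$ for a quantity bounded by a polynomial in $d$ whose coefficients depend only on $\eta_0$. The constant $c_0$ is chosen last, so that $d$ is large enough for every comparison between polynomials and exponentials below.

Let $T=2^q$ satisfy $\sqrt{K/\epsilon}<T\le2\sqrt{K/\epsilon}$. Put $D=2d+q$ and $n_{\rm ev}=2(2K/\epsilon)^{p_*}$. Then $1\le q\le d$ and $T,n_{\rm ev}\le e^{d/20}$.

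Enumerate $\{\pm1\}^q$ as $\mathsf e_1,\dots,\mathsf e_T$. Draw independent uniform phases $\phi_{ij}\in[0,2\pi)$ for $i\le T$ and $j\le d$. The hidden vectors are $h_i=(\cos\phi_i,\sin\phi_i)\in\mathbb R^{2d}$.

### B.1 Environment and Policy Class

**Environment.** The state space consists of four disjoint closed unit intervals $I_1,I_2,I_+,I_-$. A state entering an interval is uniform on it. Let $\rho$ be uniform on $I_1\cup I_2$, and take $\gamma=1/2$ and $c\equiv1$.

An action is a pair $(a,o)\in\{\pm1\}^D\times\mathbb Z_3^D$. Its *address* $i(a)$ is defined by $(a_{2d+1},\dots,a_D)=\mathsf e_{i(a)}$. The intervals $I_\pm$ are absorbing and have reward $\pm1$. From $I_1$, the process enters each of them with probability $1/2$. From $I_2$, it enters $I_\pm$ with probability
$$\frac12\Big(1\pm\frac\tau{\sqrt K}\sum_{j=1}^{2d}h_{i(a),j}a_j\Big),\tag{6}$$
where $\tau\le1/(2d)$ is chosen later.

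For now, the remaining rewards depend on an input $z=(z_0,\dots,z_D)$ in the box $|z_0|\le3$, $|z_l|\le3\sqrt K$:
$$r=K^{-1/2}\Big(z_0a_D+\sum_{j=1}^{2d}z_ja_j\Big)\ \text{ on }I_1,\qquad r=K^{-1/2}\sum_{l>2d}z_la_l\ \text{ on }I_2.$$
We take $R=3D$, $C=1$ and $\underline c=2$.

**Policy class.** Fix a smooth odd function $\mu_0$ with $\mu_0'>0$, equal to $t/4$ on $[-2,2]$ and to $\tanh t$ for $|t|\ge3$. For an absolute constant $c_2$,
$$\mu_0'+|\mu_0''|\le c_2(1-\mu_0^2)\ \text{ on }\mathbb R,\qquad1-\mu_0\le c_2\mu_0'\ \text{ on }[-2,\infty).\tag{7}$$
For $\ell\ge2c_2$, put $\mu(t)=\mu_0(t/\ell)$ and $\Upsilon(t)=\frac32\int_0^t\sqrt{1-\mu'^2/(1-\mu^2)}$. Consider the distribution
$$\frac{1+a\mu(t)}2\cdot\frac2{27}\big(2+\cos(\Upsilon(t)+2\pi o/3)\big)^2,\qquad(a,o)\in\{\pm1\}\times\mathbb Z_3.$$
Its two factors have Fisher information $\mu'^2/(1-\mu^2)$ and $\frac49\Upsilon'^2$, which sum to one. By (7), its score is bounded and Lipschitz with absolute constants.

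Let $\theta=(\theta^1,\theta^2)\in\mathbb R^{2D}$, initialized at zero. On $I_b$, for $b=1,2$, the $D$ components of the action are independent with this distribution and parameters $\theta^b_1,\dots,\theta^b_D$. On $I_\pm$ the action is uniform.

Then $F_\rho(\theta)=\frac14\mathrm{Id}$, $G_\pi=O(\sqrt d)$, $L_\pi=O(1)$ and $p_0=27^{-D}$. Assumptions 2 and 4–6 hold. The solver's tuning does not depend on $\ell$ or $\tau$. It satisfies $\beta N\ge8$, and $N$, $\lambda_{\max}$ and $Q/K$ are $\mathrm{poly}(d)$.

For the output $\theta$ of the solver, define
$$G_0(\theta)=\mu(\theta^1_D)+\sum_{j=1}^{2d}\mu(\theta^1_j)\mu(\theta^2_j),\qquad\Psi(z)=\mathbb E_zG_0(\theta).$$

### B.2 Supporting Lemmas

**Lemma 4 (Response of the solver).** There are $\ell,B,\Lambda_0=\mathrm{poly}(d)$, all at least $2$, with the following properties. Suppose $\sqrt K\ge B$, $e^{-d/5}\le\tau\le1/\Lambda_0$, $|z_0|\le1$ and $|z_l|\le\sqrt K$ for all $l$.

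(a) We have $\partial_0\Psi\ge1/\Lambda_0$, and $|\partial_l\Psi|\le\Lambda_0\tau$ for $l\ge1$.

(b) Suppose also that $|z_j|\le2$ for $j\le2d$ and $\|(z_{2d+1},\dots,z_D)-B\mathsf e_i\|_\infty\le1$. Then there is $\vartheta\ge\tau/\Lambda_0$ such that $|\partial_j\Psi-\vartheta h_{ij}|\le\vartheta/50$ for $1\le j\le2d$.

*Proof.* **Step 1: Separating the two blocks.** Give a critic call the label $b\in\{1,2\}$ if $\hat s\in I_b$, and the label $0$ otherwise. The labels are independent. The values $1$ and $2$ each have probability $1/4$, whatever the policy.

A call with label $0$ has $\psi=0$. A call with label $b$ changes only block $b$ of $\omega$. The law of its pair $(\psi,\hat A)$ depends only on $\theta^b$, $\lambda$ and the inputs appearing in the reward on $I_b$. Since $c\equiv1$, the multipliers are independent of the randomness of the critic calls.

Let $\mathcal C$ be generated by all labels, all multipliers and $k^*$. Given $\mathcal C$, the two blocks evolve independently.

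Put $\bar h(\theta^2)=\mathbb E\,h_{i(a)}$ under the policy on $I_2$. It depends only on the address coordinates. The value of $I_\pm$ is $\pm2$, so the values of $I_1$ and $I_2$ are
$$Y_1=K^{-1/2}\Big(z_0\mu(\theta^1_D)+\sum_{j=1}^{2d}z_j\mu(\theta^1_j)\Big),\qquad Y_2=K^{-1/2}\Big(\sum_{l>2d}z_l\mu(\theta^2_l)+\tau\sum_{j=1}^{2d}\bar h_j\mu(\theta^2_j)\Big).$$
Given label $b$, we have $\mathbb E\psi\psi^\top=\mathrm{Id}$ and $\mathbb E\hat A\psi=\nabla Y_b$ on that block.

Let $w_{b,k}=1-(1-\beta)^{N_{b,k}}$, where $N_{b,k}$ counts the labels $b$ in iteration $k$. Taking conditional means in (1) gives
$$\theta^b_k=\mathcal M^b_k+2\eta\sum_{k'<k}w_{b,k'}\nabla Y_b(\theta^b_{k'}),\tag{8}$$
where $\mathcal M^b$ is a mean-zero martingale given $\mathcal C$. Define
$$W_b=\frac1K\sum_{k<k^*}w_{b,k},\qquad X_j=\frac1K\sum_{k<k^*}w_{2,k}\bar h_j(\theta^2_k).$$
These are functions of the trace bounded by one. We have $\mathbb E(1-w_{b,k})=(1-\beta/4)^N\le e^{-2}$, so $\mathbb E[w_{1,k}w_{2,k'}]\ge1/2$. Taking $B\ge3$ ensures $\mathbb E(k^*)^2\ge K^2/4$. Therefore
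$$\mathbb EW_1\ge\mathbb E[W_1W_2]\ge1/8.$$

**Step 2: Bounding the noise.** By (5), the increments of $\mathcal M^b$ have $L^d$ norm at most $\mathrm{poly}(d)/\sqrt K$, uniformly in $\ell$, $z$ and $\tau$. For a scalar martingale starting at zero, the inequalities of Burkholder [13] and Doob give
$$\Big\|\max_k|\mathcal M_k|\Big\|_{L^d}\le d\Big(\sum_k\|\mathcal M_{k+1}-\mathcal M_k\|_{L^d}^2\Big)^{1/2}.$$
Choose $\ell=\mathrm{poly}(d)$ so that the right side is at most $\ell/e^2$ for every coordinate, and so that $6\eta_0\sup\mu'\le\ell$.

Let $\mathcal E$ be the event that all coordinates of both martingales stay in $[-\ell,\ell]$. Markov's inequality gives $\mathbb P(\mathcal E^c)\le2De^{-2d}\le e^{-d}$.

**Step 3: Computing the derivatives.** In (8), a coordinate of block 1 whose input has modulus at most $3$ receives total drift at most $\ell$. The term containing $\tau$ contributes at most $4d\tau\eta_0\sup\mu'\le\ell$ to any coordinate of block 2.

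The function $\mu$ is linear on $[-2\ell,2\ell]$. Put $m_0=2\eta_0/(4\ell)^2$ and evaluate all processes at time $k^*$, with subscripts now denoting coordinates. On $\mathcal E$, for $1\le j\le2d$,
$$\mu(\theta^1_D)=\frac{\mathcal M^1_D}{4\ell}+m_0W_1z_0,\qquad\mu(\theta^2_j)=\frac{\mathcal M^2_j}{4\ell}+m_0\tau X_j,\qquad\mu(\theta^1_j)=\frac{\mathcal M^1_j}{4\ell}+m_0W_1z_j,$$
where the last identity requires $|z_j|\le3$. In each identity, the difference of the two sides vanishes on $\mathcal E$ and has $L^2$ norm $O(1)$. Its $L^1$ norm is therefore $O(e^{-d/2})$.

Conditional independence gives $\mathbb E[\mu(\theta^1_j)\mathcal M^2_j]=\mathbb E[\mathcal M^1_jX_j]=0$. Write $\simeq$ for equality up to $\mathrm{poly}(d)e^{-d/2}$. On the whole box,
$$\Psi(z)\simeq m_0z_0\mathbb EW_1+m_0\tau\sum_{j=1}^{2d}\mathbb E_z[\mu(\theta^1_j)X_j].\tag{9}$$
If in addition $|z_j|\le3$ for all $j\le2d$, then
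$$\Psi(z)\simeq m_0z_0\mathbb EW_1+m_0^2\tau\sum_{j=1}^{2d}z_j\mathbb E_z[W_1X_j].\tag{10}$$

Apply Lemma 3 on the box, with $z$ as the parameter. Now $\kappa^2\le1/K$, so $\mathcal I=\mathrm{poly}(d)$. Thus $\Psi$ and every expectation in (9)–(10) have bounded Lipschitz gradients, with constants $\mathrm{poly}(d)$.

If $|f|\le a_0$ on $[t,t+s]$ and $f'$ is $a_1$-Lipschitz there, then $|f'(t)|\le2a_0/s+a_1s/2$. Taking $s=e^{-d/4}$, we may differentiate (9) and (10) at the points covered by (a) and (b), respectively. The error is at most $\mathrm{poly}(d)e^{-d/4}\le10^{-4}m_0^2\tau$.

Equation (9) gives $\partial_0\Psi\ge m_0(1/8-\tau\,\mathrm{poly}(d))$ and $|\partial_l\Psi|\le\tau\,\mathrm{poly}(d)$. This proves (a) for a large enough $\Lambda_0$.

The quantities $\mathbb E_z[W_1X_j]$ do not depend on $z_0,\dots,z_{2d}$. In case (b), equation (10) therefore gives
$$\big|\partial_j\Psi-m_0^2\tau\,\mathbb E_z[W_1X_j]\big|\le10^{-4}m_0^2\tau.\tag{11}$$

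**Step 4: Selecting the address.** Consider an address coordinate $l$ whose sign in $\mathsf e_i$ is $+1$. The other sign is symmetric. Then $z_l\ge B-1$, and
$$A_k=\frac{2\eta_0z_l}K\sum_{k'<k}w_{2,k'}\mu'(\theta^2_{k',l})$$
is nondecreasing. On $\mathcal E$, equation (8) gives $|\theta^2_{k,l}-A_k|\le2\ell$. Hence (7) gives $1-\mu(\theta^2_{k,l})\le c_2\ell\mu'(\theta^2_{k,l})$.

Let $k_0\le K$ be the last index with $A_{k_0}\le(d+2)\ell$. After $k_0$ we have $\theta^2_{k,l}\ge d\ell$. Treating $k<k_0$, $k=k_0$ and $k>k_0$ separately,
$$\frac1K\sum_{k<K}w_{2,k}\big(1-\mu(\theta^2_{k,l})\big)\le\frac{c_2(d+2)\ell^2}{2\eta_0(B-1)}+\frac2{B^2}+2e^{-2d}.$$

The probability that this address bit is wrong is $(1-\mu(\theta^2_{k,l}))/2$. Moreover, $|\bar h_j-h_{ij}|$ is at most twice the probability that some bit is wrong. Sum over the $q$ bits and choose $B=\mathrm{poly}(d)$ large. Including the contribution of $\mathcal E^c$, we obtain $\mathbb E|X_j-W_2h_{ij}|\le1/500$.

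Now (11) gives (b) with $\vartheta=m_0^2\tau\,\mathbb E[W_1W_2]$, provided $\Lambda_0\ge8/m_0^2$. ∎

We next construct $T$ tests, called *locks*. Lock $i$ checks whether a vector $u_i\in\mathbb R^d$ matches $\phi_i$, or its shift by $\pi$, in about half of its coordinates.

Let $\chi(t)=10t^3-15t^4+6t^5$ on $[0,1]$, extended by $0$ to the left and $1$ to the right. It is $C^2$, satisfies $\chi'\ge\min\{\chi,1-\chi\}$, and has $\chi'\ge1$ on $[1/3,2/3]$. Let $g(t)=\chi(2-8\operatorname{dist}(t,2\pi\mathbb Z))$. For $u\in\mathbb R^{T\times d}$, define
$$n_i^+=1-\frac d2+\sum_jg(u_{ij}-\phi_{ij}),\qquad n_i^-=1-\frac d2+\sum_jg(u_{ij}-\phi_{ij}-\pi),$$
$$\Gamma=\sum_i\big[\chi(n_i^+)-\chi(n_i^-)\big],\qquad f_i=\prod_\pm\big(1-\chi(3n_i^\pm-1)\big),\qquad\varpi_i=f_i\Big(1-\chi\Big(\sum_{k<i}f_k\Big)\Big).$$
We say that $u$ *touches* lock $i$ if $\max\{n_i^+,n_i^-\}\ge0$, and *misses* it otherwise. To *erase* lock $i$ is to replace $n_i^\pm$ by $-1$. Near a point that misses the lock, erasing it changes neither $\Gamma$ nor any $\varpi_k$.

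**Lemma 5 (Locks).**

(a) A point independent of $\phi_i$ touches lock $i$ with probability at most $26e^{-d/2}$.

(b) We have $|\Gamma|\le T$, $\|\nabla\Gamma\|\le\mathrm{poly}(d)\sqrt T$, $\|\nabla^2\Gamma\|\le\mathrm{poly}(d)$ and $\sum_i\varpi_i\le2$. If functions $F_i(u_i)$ and their first two derivatives are bounded by $\mathrm{poly}(d)$, the same holds for $\sum_i\varpi_iF_i$.

(c) We always have $\sin(u_{ij}-\phi_{ij})\,\partial_{ij}\Gamma\le0$. Suppose that $u$ misses some lock and $\|\nabla\Gamma(u)\|<1/d$. Then there are $i,j$ such that $|\sin(u_{ij}-\phi_{ij})|>0.12$ and, near $u$, $\varpi_i=1$ and all other weights vanish.

*Proof.* (a) Each summand of $n_i^\pm$ is nonzero with probability $1/(4\pi)$, and touching requires at least $d/2-1$ nonzero summands. The probability is thus at most $2\cdot2^d(4\pi)^{1-d/2}\le26e^{-d/2}$.

(b) The bounds on $\Gamma$ hold because its terms use disjoint variables. A weight with $\sum_{k<i}f_k\ge1$ vanishes together with its first two derivatives. The other indices form an initial segment on which $\sum f_i\le2$.

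Each $f_i$ is nonnegative with Hessian bounded by $\mathrm{poly}(d)$, so $\|\nabla f_i\|^2\le\mathrm{poly}(d)f_i$. Use dots for derivatives in a unit direction. The $f_i$ use disjoint variables, so Cauchy–Schwarz gives
$$\sum\big(f_i+|\dot f_i|+|\ddot f_i|\big)\le\mathrm{poly}(d)$$
over that segment. This bounds the derivatives of the partial sums $\sum_{k<i}f_k$. By the product rule, $\varpi_iF_i$ and its first two directional derivatives are then at most $\mathrm{poly}(d)(f_i+|\dot f_i|+|\ddot f_i|)$. Summing over $i$ proves the claim.

(c) The sign property follows from $g'(t)\sin t\le0$. In particular, the two contributions to $\partial_{ij}\Gamma$ cannot cancel.

Suppose some $n_i^\pm$ lies in $[1/3,2/3]$. Its sum of $d$ bumps is then at distance at least $1/3$ from the integers. One bump therefore has $\min\{g,1-g\}\ge1/(3d)$, and hence $|g'|\ge8/(3d)$. This gives $\|\nabla\Gamma\|>1/d$, a contradiction.

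So every $f_i$ is locally constant, with value $0$ or $1$. A missed lock has $f_i=1$. Take the first $i$ with $f_i=1$, which gives the claim about the weights. For this $i$, both $n_i^\pm$ are below $1/3$, so the two sums of bumps total less than $d$. Some $u_{ij}-\phi_{ij}$ is therefore farther than $1/8$ from $\pi\mathbb Z$. Finally, $\sin(1/8)>0.12$. ∎

### B.3 Hard Instances and Justification for the Assumptions

Define
$$\xi(u)=\sum_i\varpi_i(u)\,(\cos u_i,\sin u_i,B\mathsf e_i)\in[-2B,2B]^D.$$
By Lemma 5(b), we can choose $\Lambda=\mathrm{poly}(d)$, independently of the phases, with
$$\Lambda\ge\max\Big\{\Lambda_0,\ 32dD(1+G_\pi^2),\ \sup_u\sum_l\|\nabla\xi_l\|\Big\}.$$
Set $\tau=1/(\Lambda^6T)$, so that $\tau\ge e^{-d/5}$. Set $\varrho=\sqrt K/\Lambda$, and assume for now that $\varrho\ge10B$.

We need a potential that ties the solver's inputs to $\xi(u)$ at stationary points. Let $\mathsf s$ be smooth, odd and nondecreasing, with $\mathsf s(t)=t$ on $[-\frac12,\frac12]$ and $\mathsf s=1$ on $[\frac34,\infty)$. With $\mathsf h(t)=\sqrt{1+t^2}$, put
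$$\mathcal U(t,\xi)=\mathsf s(\cos(t/\varrho))\,\big[\mathsf h(\varrho\sin(t/\varrho)-\xi)-3\varrho\big],\qquad|\xi|\le2B.$$
Here $\mathsf h\le2\varrho$ and $|\mathcal U|\le3\varrho$, and the first two derivatives of $\mathcal U$ are $O(1)$. Suppressing the argument $t/\varrho$,
$$\partial_t\mathcal U=\mathsf s'(\cos)\sin\cdot(3-\mathsf h/\varrho)+\mathsf s(\cos)\cos\cdot\mathsf h'(\varrho\sin-\xi).$$

If $|\cos|\le3/4$, then $|\sin|>0.66$, $|\mathsf h'|\ge0.7$, and both terms have the sign of $\sin$. The first has modulus at least $0.66$ when $|\cos|\le1/2$. Otherwise the second has modulus above $1/8$. If $|\cos|>3/4$, then $\mathsf s(\cos)$ is locally $\pm1$. It follows that
$$|\partial_t\mathcal U|<\tfrac18\quad\Longrightarrow\quad|\cos|>\tfrac34,\qquad|\varrho\sin-\xi|\le1,\qquad\partial_\xi\mathcal U=-\partial_t\mathcal U/\cos.\tag{12}$$

The upper-level variable is $v=x$, with no constraint parameter. Write $\sqrt Kx=(u,t)\in\mathbb R^{T\times d}\times\mathbb R^D$, and define
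$$z_l=\varrho\sin(t_l/\varrho)\ \ (l\ge1),\qquad z_0=\frac{\Gamma(u)+\sum_l\mathcal U(t_l,\xi_l(u))}{4DT},\qquad G=400\Lambda^7G_0.$$

**Assumption 1.** Since $\varrho\le\sqrt K<T$, we have $|z_0|\le1$. In the variables $(u,t)$, Lemma 5(b) gives $\|\nabla z_0\|\le\mathrm{poly}(d)$ and $\|\nabla^2z_0\|\le\mathrm{poly}(d)/T$. Therefore $R_1=\mathrm{poly}(d)$ and $R_2\le\mathrm{poly}(d)\sqrt K(1/T+1/\varrho)=\mathrm{poly}(d)$.

**Assumption 3.** The loss $G$ does not depend on $v$ or on the phases. Its values and gradients are $\mathrm{poly}(d)$, and we use exact oracles.

**Assumption 7.** The action values on $I_1\cup I_2$ have modulus at most $2D/\Lambda$. The advantages on $I_\pm$ vanish, as do all constraint advantages. Hence $|A_\lambda|\le4D/\Lambda$ and $\|\omega^\star\|\le32G_\pi D/\Lambda$. The residual is at most $(32G_\pi^2+8)D/\Lambda\le1/d$, so we may take $\epsilon_{\rm bias}=d^{-2}$.

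All assumptions therefore hold with constants $\mathrm{poly}(d)$.

**Lemma 6 (Stationary points touch every lock).** If $u$ misses some lock, then $\|\nabla\Phi(x)\|>2\sqrt\epsilon$.

*Proof.* Write $\Phi(x)=400\Lambda^7\tilde\Phi(u,t)$, where $\tilde\Phi=\Psi\circ z$. Put $\varepsilon_0=\tau/(100\Lambda)$. It suffices to prove $\|\nabla\tilde\Phi\|>\varepsilon_0$, because then $\|\nabla\Phi\|>4\sqrt K/T\ge2\sqrt\epsilon$. Suppose instead that $\|\nabla\tilde\Phi\|\le\varepsilon_0$.

By Lemma 4(a), $\lambda_*:=\partial_0\Psi/(4DT)\ge\Lambda^4\tau$. The chain rule gives
$$\partial_{t_l}\tilde\Phi=\lambda_*\,\partial_t\mathcal U(t_l,\xi_l)+\cos(t_l/\varrho)\,\partial_l\Psi.$$
Thus $|\partial_t\mathcal U|\le(\varepsilon_0+\Lambda\tau)/\lambda_*<1/8$. By (12), we get $|z_l-\xi_l|\le1$ and $\lambda_*\partial_\xi\mathcal U=\partial_l\Psi+\varepsilon_l$ with $|\varepsilon_l|\le2\varepsilon_0$. Consequently
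$$\nabla_u\tilde\Phi=\lambda_*\nabla\Gamma+\sum_{l=1}^D(\partial_l\Psi+\varepsilon_l)\nabla\xi_l.\tag{13}$$
This gives $\|\nabla\Gamma\|\le2\Lambda^2\tau/\lambda_*<1/d$.

Take $i,j$ from Lemma 5(c). Near $u$ we have $\xi=(\cos u_i,\sin u_i,B\mathsf e_i)$. Lemma 4(b) therefore applies, with $\vartheta\ge100\varepsilon_0$. The $(i,j)$ coordinate of (13) equals
$$\lambda_*\partial_{ij}\Gamma-\vartheta\sin(u_{ij}-\phi_{ij})$$
up to an error of at most $2(\vartheta/50+2\varepsilon_0)\le0.08\vartheta$. The two displayed terms have the same sign, and the second has modulus above $0.12\vartheta$. Hence $|\partial_{ij}\tilde\Phi|>0.04\vartheta\ge4\varepsilon_0$, a contradiction. ∎

### B.4 Proof of the Lower Bound

**Step 1: The term $\delta^{-5}\epsilon^{-3/2}$.** Use the instances of Section B.3, and let $n_0=KT^2$. Let $E_i$ be the event that a reward evaluation or the output touches lock $i$ while the learner has used at most $n_{\rm ev}$ evaluations and at most $n_0$ transitions from $I_2$ with address $i$.

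Consider a reference experiment in which lock $i$ is erased from the reward and the bias in (6) is removed at address $i$. Its transcript is independent of $\phi_i$. By Lemma 5(a), $E_i$ has probability at most $26(n_{\rm ev}+1)e^{-d/2}$ there.

Stop both experiments when a submitted point first touches lock $i$, or just before either budget is exceeded. Until then, the two reward oracles give identical answers. Given the phases, the likelihood ratio of the stopped transcripts is a product of at most $n_0$ factors
$$1\pm\tau K^{-1/2}\sum_jh_{ij}a_j,$$
whose signs are conditionally fair in the reference experiment. Its second moment is at most $(1+4d^2\tau^2/K)^{n_0}\le e$. Cauchy–Schwarz now gives
$$\sum_i\mathbb P(E_i)\le T\sqrt{26e(n_{\rm ev}+1)e^{-d/2}}\le\tfrac14.$$

By Lemma 6 and Markov's inequality, the output touches every lock with probability at least $3/4$. With probability at least $1/2$, it does so while no $E_i$ occurs. In that case the learner has sampled more than $Tn_0\ge K^{5/2}\epsilon^{-3/2}$ transitions, or it has paid for at least $(2K/\epsilon)^3$ evaluations. Its cost is therefore at least $\frac12\delta^{-5}\epsilon^{-3/2}$ for some choice of the phases.

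**Step 2: The term $\epsilon^{-2}$.** This step needs no condition on $K$. Use the CMDP of Section B.1 with $z=0$ and $\tau=0$, so that it reveals nothing about the phases. Apply Lemma 5 with $T'=\lceil1/\epsilon\rceil$ locks in place of $T$, and set
$$F(u)=\sum_i\varpi_i(u)\sum_j\cos(u_{ij}-\phi_{ij}),\qquad G(v,\theta)=\frac{30}{T'}(\Lambda'\Gamma+F)(\sqrt{T'}v).$$
Here $\Lambda'=\mathrm{poly}(d)$ is independent of the phases and is at least $d(1+\sup\|\nabla F\|)$. The loss does not depend on $\theta$, so $\Phi=G$.

Suppose $u=\sqrt{T'}v$ misses some lock. If $\|\nabla(\Lambda'\Gamma+F)\|\le0.1$, then $\|\nabla\Gamma\|<1/d$. Lemma 5(c) then yields a partial derivative of $\Lambda'\Gamma+F$ with modulus above $0.12$, a contradiction. Thus $\|\nabla\Phi(v)\|>3/\sqrt{T'}>2\sqrt\epsilon$. As before, the output must touch every lock with probability at least $3/4$.

Let the $v$-oracle return
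$$\frac{30}{\sqrt{T'}}\big(\Lambda'\nabla\Gamma(u)+T'\mathsf b\,\nabla F(u)\big),\qquad\mathsf b\sim\mathrm{Bernoulli}(1/T'),$$
with a fresh coin for each call. It is unbiased and has variance at most $900\sup\|\nabla F\|^2$. By Lemma 5(b), Assumption 3 holds with constants $\mathrm{poly}(d)$.

Consider a modified oracle that erases all locks $i>k$, where $k$ counts the earlier coins equal to $1$. Erasing lock $k+1$ makes every later weight vanish. The answer thus depends only on $\phi_1,\dots,\phi_k$ if the current coin is $0$, and only on $\phi_1,\dots,\phi_{k+1}$ otherwise. Given the coins, each query and the output are therefore independent of the phases of the currently erased locks.

The two oracles agree until an erased lock is touched. Within $T'^2/10$ calls and the output, this happens with probability at most $26T'(T'^2+1)e^{-d/2}\le1/10$. The probability that these calls include $T'$ coins equal to $1$ is also at most $1/10$. Outside these two events, a learner that halts so early misses a lock. Hence it makes more than $T'^2/10$ calls with probability at least $1/2$, and its cost is at least $\epsilon^{-2}/20$ for some choice of the phases.

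**Step 3: Combining the bounds.** If $\sqrt K\ge10B\Lambda$, both steps apply, and the larger bound is at least half their sum. Otherwise $\delta^{-5}\epsilon^{-3/2}\le(10B\Lambda)^5\epsilon^{-2}$, so Step 2 alone suffices up to a factor $\mathrm{poly}(d)$. Choosing $c_1$ so that $\Xi$ dominates all these polynomials completes the proof. ∎
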